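\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide,paralist,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\cZ{\mathcal{Z}}
\def\cJ{\mathcal{J}}
\def\one{\mathbf{1}}
\def\e{\varepsilon}
\def\dint{\mathrm{d}}

\title[Four moments theorems for Gamma limits]{Four moments theorems for Gamma limits on a Poisson chaos under weak side conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when the third and fourth moments of normalized multiple Poisson integrals $I_q(f_n)$ of a fixed order $q\ge2$ determine convergence to a centred Gamma law. Some side condition is known to be necessary, and the one available for general $q$ requires the add-one costs to vanish in $L^4$. We prove a four moments theorem under each of the following conditions: (a) the second-order add-one costs vanish in $L^4$; (b) $q=2$ or $f_n\ge0$, and the values of $q!f_n$ asymptotically avoid a neighbourhood of the interval $[6-2\sqrt3,6+2\sqrt3]$; (c) $f_n\to0$ in $L^4$ and the integrals are asymptotically bounded from below. The interval in (b) is optimal for every $q$. The results are applied to homogeneous sums and degenerate $U$-statistics.
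\end{abstract}

\maketitle

\section{Introduction}

By the theorem of Nualart and Peccati \cite{NuP}, a normalized sequence in a fixed Gaussian chaos is asymptotically normal as soon as its fourth moments tend to $3$. Nourdin and Peccati \cite{NP} found a counterpart for the centred Gamma law with variance $2\nu$. In a Gaussian chaos of even order, a sequence $F_n$ with $\EE[F_n^2]\to2\nu$ converges to this law precisely when
\begin{equation}\label{eq:moment}
\lim_{n\to\infty}\EE[F_n^4]-12\,\EE[F_n^3]=12\nu^2-48\nu\,.
\end{equation}
Statements of this type are called four moments theorems.

For multiple integrals $F_n=I_q(f_n)$ with respect to a Poisson measure, Gamma approximation was studied by Peccati and Th\"ale \cite{PTh}. Fissler and Th\"ale \cite[Theorem 3.5]{FT} proved a four moments theorem for $q=2$ under the side condition that $f_n\to0$ in $L^4$. Their result for $q=4$, as corrected in \cite{FTerr}, concerns non-negative kernels and assumes that further contractions vanish. They left higher orders as an open problem. D\"obler and Peccati \cite{DP} then showed, for every $q$, that \eqref{eq:moment} implies Gamma convergence provided that
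\begin{equation}\label{eq:DPcond}
\lim_{n\to\infty}\int\EE[(D_zF_n)^4]\,\mu_n(\dint z)=0\,,
\end{equation}
where $D$ is the add-one cost operator and $\mu_n$ the control measure. They asked whether this term can be dropped from their bound. Recently, Milesis and Zheng \cite{MZ} removed the regularity assumptions of \cite{DP}, still under \eqref{eq:DPcond}, and proved that without any side condition no finite number of moments is enough. However, \eqref{eq:DPcond} is a strong hypothesis. It says that all contractions which distinguish the Poisson from the Gaussian chaos vanish, and for $q=2$ it asks for more than \cite{FT} does.

We show that, in every order, much or all of \eqref{eq:DPcond} can be deduced from \eqref{eq:moment}. Our main result, Theorem \ref{thm:main}, is a four moments theorem for arbitrary $q\ge2$ under any one of three side conditions. The first is \eqref{eq:DPcond} for the \emph{second-order} add-one costs. It is weaker than \eqref{eq:DPcond}, and for $q=2$ it is the condition of \cite{FT}. The second applies if $q=2$ or if the kernels are non-negative. It requires no smallness, but only that $q!f_n$ asymptotically avoids a neighbourhood of
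\[
W=[6-2\sqrt3,\,6+2\sqrt3]\,.
\]
No point of $W$ can be omitted, and for such kernels with no values near $W$ the extra term in the bound of \cite{DP} can indeed be dropped. The third condition is that $f_n\to0$ in $L^4$ and that $F_n$ is asymptotically bounded from below, the latter being necessary for Gamma convergence anyway. We do not know whether the lower bound can be omitted for signed kernels of order $q\ge3$.

Section \ref{sec:prelim} collects the background material, and Section \ref{sec:main} states the results and compares them with earlier ones. Homogeneous sums and $U$-statistics are treated in Section \ref{sec:appl}. The proofs of the main results occupy Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

Our general references are \cite{LP,PT}. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $q$ and may change from line to line. We write $[m]=\{1,\ldots,m\}$.

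\subsection{Multiple stochastic integrals}
Let $\cZ$ be a Polish space with a non-atomic $\sigma$-finite measure $\mu$, and let $\eta$ be a Poisson random measure with control $\mu$. The norm and the scalar product of $L^2(\mu^q)$ are denoted by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $L_s^2(\mu^q)$ is the subspace of symmetric functions. We write $I_q(f)$ for the multiple integral of $f$ with respect to $\hat\eta=\eta-\mu$, and $I_q^G(f)$ for that with respect to a Gaussian measure with control $\mu$. Both have variance $q!\|f\|^2$ if $f$ is symmetric, and integrals of different orders are orthogonal.

For $z\in\cZ^j$, $0\le j\le q$, let $f_z=f(z,\cdot)$, where $\|f_z\|=|f(z)|$ if $j=q$. The add-one cost of a functional $F=F(\eta)$ is $D_xF=F(\eta+\delta_x)-F(\eta)$. For $F=I_q(f)$ its iterates satisfy, almost everywhere,
\begin{equation}\label{eq:D}
D^j_zF=\frac{q!}{(q-j)!}\,I_{q-j}(f_z)\quad\text{for }j\le q,\qquad D_z^jF=0\quad\text{for }j>q\,.
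\end{equation}
We put $\cJ_j(F)=\int\EE[(D^j_zF)^4]\,\mu^j(\dint z)$ and $\cJ_0(F)=\EE[F^4]$.

\subsection{Contractions}
For $f,g\in L_s^2(\mu^q)$ and $0\le\ell\le r\le q$, let
\[
f\star_r^\ell g\,(z,x,y)=\int_{\cZ^\ell}f(v,z,x)\,g(v,z,y)\,\mu^\ell(\dint v),\qquad z\in\cZ^{r-\ell},\ x,y\in\cZ^{q-r},
\]
and let $f\,\widetilde\star_r^\ell g$ be its symmetrization. For $0\le j\le q$ define
\[
s_j(f,g)=\Big(\int_{\cZ^j}\|f_z\|^2\|g_z\|^2\,\mu^j(\dint z)\Big)^{1/2},\qquad s_j(f)=s_j(f,f)=\|f\star_q^{q-j}f\|\,.
\]
Thus $s_0(f)=\|f\|^2$ and $s_q(f)=\|f^2\|$, and each $s_j(\cdot)^{1/2}$ obeys the triangle inequality. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contr}
\big\|\,|f|\star_r^\ell|g|\,\big\|\le s_{r-\ell}(f,g)\le\sqrt{s_{r-\ell}(f)\,s_{r-\ell}(g)}\,.
\end{equation}
Zheng \cite[Theorem 1.8]{Z} proved that $\cJ_j(F)\le C\,\EE[F^4]$ for $1\le j\le q$ whenever $F=I_q(f)\in L^4(\PP)$. By \eqref{eq:D} and Jensen's inequality, this yields
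\begin{equation}\label{eq:Zheng}
s_j(f)^2\le C\,\EE[I_q(f)^4],\qquad 0\le j\le q\,.
\end{equation}

\subsection{Diagram formula}
Let $m\in\{3,4\}$. A \emph{diagram} of order $q$ is a family $d=(d_B)$ of non-negative integers, indexed by the sets $B\subset[m]$ with $|B|\ge2$, such that $\sum_{B\ni i}d_B=q$ for all $i\in[m]$. Here $d_B$ is the number of variables shared by exactly the factors in $B$, and we write $d_{12}$ for $d_{\{1,2\}}$ and so on. We call $d$ a \emph{pairing} if $d_B=0$ whenever $|B|\ge3$. Given $f_1,\ldots,f_m\in L_s^2(\mu^q)$, put $h_i=q!f_i$ and
\[
w(d)=\frac1{\prod_Bd_B!}\int\prod_{i=1}^mh_i\big((x_B)_{B\ni i}\big)\prod_B\mu^{d_B}(\dint x_B)\,.
\]
For distinct $a,b\in[m]$, let $j_{ab}=\sum_{B\supsetneq\{a,b\}}d_B$.

\begin{lemma}[Diagram formula]\label{lem:diagram}
Suppose that $s_j(f_i)<\infty$ for all $i,j$. Then $I_q(f_i)\in L^4(\PP)$, the integrals $w(d)$ converge absolutely, and
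\[
\EE\prod_{i=1}^mI_q(f_i)=\sum_dw(d),\qquad \EE\prod_{i=1}^mI^G_q(f_i)=\sum_{d\text{ pairing}}w(d)\,.
\]
Moreover, for every labelling of the factors,
\begin{equation}\label{eq:wbound}
|w(d)|\le\begin{cases}C\,s_{j_{12}}(f_1,f_2)\,\|f_3\|&\text{if }m=3,\\ C\,s_{j_{12}}(f_1,f_2)\,s_{j_{34}}(f_3,f_4)&\text{if }m=4.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Replace the kernels by their absolute values and integrate out $x_{12}$, and also $x_{34}$ if $m=4$. The Cauchy--Schwarz inequality in the remaining variables and \eqref{eq:contr} give absolute convergence and \eqref{eq:wbound}.

For bounded kernels supported in $A^q$ with $\mu(A)<\infty$, the two identities are the classical moment formulae \cite[Chapter 7]{PT}, \cite[Section 12.2]{LP}. Indeed, these are sums over partitions of the $mq$ arguments, and $(q!)^m/\prod_Bd_B!$ of the partitions have type $d$. For a general $f$, let $f^{(k)}=f\one(|f|\le k)\one_{A_k^q}$, where $A_k\uparrow\cZ$ and $\mu(A_k)<\infty$. Then $s_j(f-f^{(k)})\to0$ for all $j$, so $I_q(f^{(k)})$ is a Cauchy sequence in $L^4(\PP)$ by \eqref{eq:wbound}. Its limit is $I_q(f)$, and the same holds for $I_q^G$. Dominated convergence completes the proof.
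\end{proof}

By \eqref{eq:Zheng} and Lemma \ref{lem:diagram}, $\EE[I_q(f)^4]$ is comparable to $\sum_{i=0}^qs_i(f)^2$. Applying this to $f_z$ and using $\int s_i(f_z)^2\mu^j(\dint z)=s_{i+j}(f)^2$, we obtain
\begin{equation}\label{eq:J}
c\sum_{i=j}^qs_i(f)^2\le\cJ_j(I_q(f))\le C\sum_{i=j}^qs_i(f)^2,\qquad 0\le j\le q\,.
\end{equation}

\section{Four moments theorems}\label{sec:main}

Throughout, $\nu>0$ is fixed and $Y$ has the centred Gamma law $\overline\Gamma_\nu$. That is, $Y=2X-\nu$, where $X$ is Gamma distributed with shape $\nu/2$ and rate $1$. For $m\ge2$, the $m$th cumulant of $Y$ is $2^{m-1}(m-1)!\,\nu$. For a centred random variable $F\in L^4(\PP)$ let
\[
M(F)=\EE[F^4]-3\,\EE[F^2]^2-12\,\EE[F^3]+24\,\EE[F^2]\,.
\]
If $\EE[F_n^2]\to2\nu$, then \eqref{eq:moment} means that $M(F_n)\to0$. The control measure $\mu_n$ may depend on $n$, and norms and contractions of $f_n$ refer to $\mu_n$.

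\subsection{Four moments theorems on a Gaussian chaos}
We shall use the following result. The dependence of $\mu_n$ on $n$ is harmless, since all spaces $L^2(\mu_n)$ embed isometrically into one separable Hilbert space.

\begin{theorem}[see Theorem 1.2 in \cite{NP}]\label{thm:NP}
Let $q\ge2$ be even and let $f_n\in L_s^2(\mu_n^q)$ satisfy $q!\|f_n\|^2\to2\nu$. Then $I_q^G(f_n)$ converges in distribution to $Y$ if and only if $M(I_q^G(f_n))\to0$, and this holds if and only if
\begin{equation}\label{eq:gausscontr}
\|f_n\star_r^rf_n\|\to0\ \text{ for all }r\in[q-1]\setminus\{q/2\}\qquad\text{and}\qquad\|f_n\,\widetilde\star_{q/2}^{q/2}f_n-c_qf_n\|\to0\,,
\end{equation}
where $c_q=4\big/\big((q/2)!\binom q{q/2}^2\big)$.
\end{theorem}

\subsection{Four moments theorems on a Poisson chaos}
Let $d_2(F,Y)$ be the supremum of $|\EE\varphi(F)-\EE\varphi(Y)|$ over all $\varphi$ such that $\varphi$ and $\varphi'$ are $1$-Lipschitz. The known result for general $q$ is the following.

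\begin{theorem}[see Theorem 1.7 in \cite{DP} and Theorem 1.1 in \cite{MZ}]\label{thm:DP}
Let $F=I_q(f)\in L^4(\PP)$ and $\EE[F^2]=2\nu$. Then $d_2(F,Y)\le C_\nu\big(|M(F)|+\cJ_1(F)\big)^{1/2}$, where $C_\nu$ depends only on $\nu$.
\end{theorem}

For $\delta\in(0,1]$, let $W_\delta=(6-2\sqrt3-\delta,\,6+2\sqrt3+\delta)$. We can now state our main result.

\begin{theorem}[Four moments theorem for Poisson integrals of arbitrary order]\label{thm:main}
Fix $q\ge2$. Let $f_n\in L_s^2(\mu_n^q)$ be such that $F_n=I_q(f_n)\in L^4(\PP)$ and $\EE[F_n^2]\to2\nu$. Assume one of the following conditions:
\begin{enumerate}[(a)]
\item $\cJ_2(F_n)\to0$ or, equivalently, $\|f_n\star_q^{q-j}f_n\|\to0$ for $j=2,\ldots,q$;
\item either $q=2$ or $f_n\ge0$ for all $n$, and $\mu_n^q(q!f_n\in W_\delta)\to0$ for some $\delta\in(0,1]$;
\item $\|f_n^2\|\to0$, and $\PP(F_n<-K)\to0$ for some $K>0$.
\end{enumerate}
Then the following assertions are equivalent:
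\begin{enumerate}[(i)]
\item $F_n$ converges in distribution to $Y$, and $\{F_n^4\colon n\ge1\}$ is uniformly integrable;
\item $\EE[F_n^4]-12\,\EE[F_n^3]\to12\nu^2-48\nu$;
\item $q$ is even, \eqref{eq:gausscontr} holds, and $\|f_n\star_r^\ell f_n\|\to0$ for all $0\le\ell<r\le q$.
\end{enumerate}
\end{theorem}

The two forms of (a) are equivalent by \eqref{eq:J}. For even $q$, \eqref{eq:contr} shows that (iii) is the contraction condition of \cite[Theorem 3.5]{FT}. For odd $q$, the theorem says that neither (i) nor (ii) can hold under (a), (b) or (c). We compare Theorem \ref{thm:main} with earlier results.

\begin{enumerate}[(1)]
\item By \eqref{eq:J}, the hypothesis \eqref{eq:DPcond} of \cite{DP} and \cite[Theorem 1.2]{MZ} implies (a). The converse fails for every $q\ge2$. For example, take disjoint sets with $\mu(A)=1$ and $\mu(B_2)=\cdots=\mu(B_q)=n$, and normalize $\hat\eta(A)\hat\eta(B_2)\cdots\hat\eta(B_q)$. This sequence satisfies (a) and (b), but not \eqref{eq:DPcond}.
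\item If $\|f_n^2\|\to0$, then $\mu_n^q(q!f_n\in W_1)\to0$ by Markov's inequality. Hence (b) contains the case $q=2$ of \cite{FT}. It also covers, for instance, all kernels of order two with $f_n\le5/4$.
\item For $q=4$ and $f_n\ge0$, it is assumed in \cite[Section 5.4]{FT} that $\|f_n^2\|\to0$ and $\|f_n\star_3^1f_n\|\to0$. By (b), the first assumption alone suffices for non-negative kernels, and it does so in every order.
\end{enumerate}

Since $Y\ge-\nu$, the second half of (c) follows from (i). Conversely, (iii) contains both (a) and $\|f_n^2\|\to0$. Thus, for the equivalence of (i) and (iii), the hypothesis used in \cite{FT} for $q=2$ is enough for all orders and all signs.

\begin{corollary}\label{cor:L4}
Fix $q\ge2$ and let $F_n=I_q(f_n)\in L^4(\PP)$ with $\EE[F_n^2]\to2\nu$. Then {\rm(iii)} holds if and only if {\rm(i)} holds and $\|f_n^2\|\to0$.
\end{corollary}

The condition $\|f_n^2\|\to0$ cannot be dropped here, because \cite[Theorem 4.5]{MZ} provides sequences in every order which satisfy (i) and violate \eqref{eq:DPcond}. In cases (a) and (b) our arguments are quantitative.

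\begin{proposition}\label{prop:quant}
Let $q\ge2$, $F=I_q(f)\in L^4(\PP)$ and $\EE[F^2]=2\nu$. Then
\[
d_2(F,Y)\le C_{q,\nu}\Big(|M(F)|+\sqrt{\cJ_2(F)\,\EE[F^4]}\Big)^{1/2}.
\]
If $q=2$ or $f\ge0$, then also, for every $\delta\in(0,1]$,
\[
d_2(F,Y)\le C_{q,\nu,\delta}\big(|M(F)|+\mu^q(q!f\in W_\delta)\big)^{1/2}.
\]
\end{proposition}

If $q!f$ has no values in $W_\delta$, the second bound involves only the third and fourth moments. For this class of kernels, the question in \cite[Remark 1.8]{DP} therefore has a positive answer. The next result shows that every point of $W$, including the endpoints, has to be excluded.

\begin{proposition}[Optimality of $W$]\label{prop:sharp}
For all $q\ge2$, $\nu>0$ and $x\in W$ there are kernels $f_n\ge0$ and numbers $\e_n\to0$ with the following properties. The function $q!f_n$ takes values in $\{0,\e_n,x\}$, and $F_n=I_q(f_n)$ satisfies $\EE[F_n^2]=2\nu$ and {\rm(ii)}. Every moment of $F_n$ is bounded in $n$, but $F_n$ does not converge in distribution to $Y$.
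\end{proposition}

\begin{remark}
It remains open whether $\|f_n^2\|\to0$ alone guarantees the implication (ii) $\Longrightarrow$ (i) for signed kernels of order $q\ge3$. By (c), a counterexample would have to satisfy $\limsup_n\PP(F_n<-K)>0$ for every $K$.
\end{remark}

\section{Application to homogeneous sums and $U$-statistics}\label{sec:appl}

\subsection{Homogeneous sums}
Let $a_n\colon\NN^q\to\RR$ be symmetric, finitely supported and zero on diagonals. For a sequence $\mathbf X=(X_i)$ of random variables, put
\[
Q_n(\mathbf X)=\sum_{i_1,\ldots,i_q}a_n(i_1,\ldots,i_q)\,X_{i_1}\cdots X_{i_q}\,.
\]
Let $\mathbf P=(P_i)$ consist of independent standardized Poisson variables with parameters $\lambda_i$. The universality result \cite[Theorem 4.6]{FT} assumes for $q=2$ that the kernels vanish in $L^4$. If the $\lambda_i$ are not too small, no such assumption is needed.

\begin{theorem}\label{thm:hom}
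Let $q\ge2$, $\alpha=\inf_i\lambda_i>1/(3q)$ and $\EE[Q_n(\mathbf P)^2]\to2\nu$. Suppose that $q=2$ or that $a_n\ge0$ for all $n$. Then $F_n=Q_n(\mathbf P)$ converges in distribution to $Y$ if and only if \eqref{eq:moment} holds. In this case $q$ is even, and $Q_n(\mathbf X)$ converges in distribution to $Y$ for every i.i.d.\ sequence $\mathbf X$ with mean zero and variance one.
\end{theorem}

\begin{proof}
The variables $F_n^4$ are uniformly integrable because $\alpha>0$, see the proof of \cite[Theorem 4.6]{FT}. Hence convergence to $Y$ implies \eqref{eq:moment}.

Conversely, write $P_i=\hat\eta(B_i)/\sqrt{\lambda_i}$ with disjoint sets of measure $\lambda_i$. Then $F_n=I_q(f_n)$, where $f_n$ is constant on products of the $B_i$ and zero elsewhere. Since $(\sum_i\lambda_iy_i^2)^2\ge\alpha\sum_i\lambda_iy_i^4$, we have $s_{q-1}(f_n)^2\ge\alpha\, s_q(f_n)^2$. As $3q\alpha>1$, inequality \eqref{eq:theta0} below bounds $M(F_n)$ from below by a positive multiple of $\sum_{j=1}^qs_j(f_n)^2$. So \eqref{eq:moment} implies (a), and Theorem \ref{thm:main} gives (i) and (iii).

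By Theorem \ref{thm:NP}, $Q_n(\mathbf X)$ then converges to $Y$ for i.i.d.\ standard Gaussian $X_i$. By the universality theorem of \cite{NPR}, in the form \cite[Theorem 4.5]{FT}, this convergence extends to all centred i.i.d.\ sequences with unit variance.
\end{proof}

\subsection{$U$-statistics}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ with a non-atomic law $\pi$ on $\cZ$, and let $N_n$ be an independent Poisson variable with mean $n$. Let $g_n\in L^4(\pi^q)$ be symmetric and completely degenerate, that is, $\int g_n(x,\cdot)\,\pi(\dint x)=0$. Put
\[
U_n=\sum_{1\le i_1<\cdots<i_q\le N_n}g_n(\xi_{i_1},\ldots,\xi_{i_q})\,,
\]
and define $\hat U_n$ in the same way with $n$ in place of $N_n$. The following statement complements the non-central de Jong theorems in \cite{DPgamma,FT,PTh}.

\begin{theorem}
Let $q\ge2$. Suppose that $\EE[U_n^2]\to2\nu$, that $F_n=U_n$ satisfies \eqref{eq:moment}, and that one of {\rm(a)}, {\rm(b)}, {\rm(c)} holds with $f_n=g_n/q!$ and $\mu_n=n\pi$. Then $U_n$ and $\hat U_n$ converge in distribution to $Y$.
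\end{theorem}

For $q=2$, condition (b) simply reads $n^2\,\PP(g_n(\xi_1,\xi_2)\in W_\delta)\to0$.

\begin{proof}
By degeneracy, $U_n=I_q(f_n)$ with respect to the Poisson measure $\sum_{i\le N_n}\delta_{\xi_i}$, so Theorem \ref{thm:main} applies to $U_n$. As in \cite{DM}, orthogonality of the summands gives
\[
\EE[(U_n-\hat U_n)^2]=\EE\Big|\binom{N_n}q-\binom nq\Big|\cdot\frac{q!}{n^q}\,\EE[U_n^2]=O(n^{-1/2})\,.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{Strategy of the proof}
The main task is to show that (ii), together with any one of the side conditions, implies
\begin{equation}\label{eq:goal}
\lim_{n\to\infty}s_j(f_n)=0\qquad\text{for }j=1,\ldots,q\,.
\end{equation}
Theorems \ref{thm:NP} and \ref{thm:DP} then do the rest.

As in \cite{NP,FT}, we absorb the third moment by completing a square. We then average over the three ways of splitting four factors into two pairs, which leads to the lower bound for $M$ in Lemma \ref{lem:master}. The only terms of unknown sign in this bound come from diagrams in which some variable is shared by exactly three factors. Under (a) they are negligible (Lemma \ref{lem:a}). Under (b) we combine them with the square and obtain a pointwise inequality (Lemma \ref{lem:b}). Under (c) we add random points to $\eta$ and show that the lower bound on $F_n$ forces a Lindeberg-type condition (Lemma \ref{lem:lindeberg}), which (ii) improves to \eqref{eq:goal} (Lemma \ref{lem:c}).

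Several ingredients have precedents. Identity \eqref{eq:psum} is a diagram version of the carr\'e du champ identity behind \cite[Lemma 3.2]{DP}, and Lemma \ref{lem:gauss} is a form of the Gaussian estimates in \cite{NP,ACP}. A reduction of fourth moments to Gaussian fourth moments of sections appears in \cite{NPPS} for homogeneous sums with vanishing skewness. The use of a sign condition to exclude cancellations goes back to \cite{LRP}.

\subsection{Preparatory steps}
In this subsection $F=I_q(f)\in L^4(\PP)$ and $h=q!f$. All factors in a diagram equal $f$, and $m=4$ unless stated otherwise. For a diagram $d$, put $u(d)=d_{1234}$ and $t(d)=\sum_{|B|=3}d_B$. For $i\in\{2,3,4\}$, let $p_i(d)$ be the sum of $d_B$ over all $B$ which meet both $\{1,i\}$ and its complement. A set with two elements is counted for two values of $i$, and a larger set for all three. Since $\sum_B|B|d_B=4q$, it follows that
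\begin{equation}\label{eq:psum}
p_2(d)+p_3(d)+p_4(d)=4q-u(d)\,,
\end{equation}
and also that $t(d)$ is even. We define
\[
\gamma(d)=2-\big|\{i\colon p_i(d)=q\}\big|\,.
\]
Relabelling the four factors preserves $w(d)$ and permutes $p_2,p_3,p_4$ transitively. Hence, in a sum over all diagrams or over all pairings, any $p_i$ can play the role of $p_2$.

For $0\le p\le2q$ and $x\in\cZ^p$, let
\begin{equation}\label{eq:kp}
k_p(x)=\sum_{(A_1,A_2)}\frac1{(q-|A_1|)!}\int h(x_{A_1},y)\,h(x_{A_2},y)\,\mu^{q-|A_1|}(\dint y)\,,
\end{equation}
where $x_A=(x_l)_{l\in A}$ and the sum runs over ordered pairs with $A_1\cup A_2=[p]$ and $|A_1|=|A_2|\le q$. By \eqref{eq:contr}, $k_p\in L^2(\mu^p)$. Expanding $\|k_p\|^2$ gives a sum over quadruples $(A_1,\ldots,A_4)$. Such a quadruple assigns to each $l\in[p]$ the set $\{i\colon l\in A_i\}$, and so defines a diagram with $p_2(d)=p$, $d_{12}=q-|A_1|$ and $d_{34}=q-|A_3|$. Each diagram with $p_2(d)=p$ arises $p!/\prod_{B\ne\{1,2\},\{3,4\}}d_B!$ times. This count, and the analogous one for three factors, show that
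\begin{equation}\label{eq:kid}
\frac{\|k_p\|^2}{p!}=\sum_{d\colon p_2(d)=p}w(d),\qquad\frac{\langle k_q,h\rangle}{q!}=\EE[F^3]\,.
\end{equation}

\begin{lemma}\label{lem:gauss}
For every $q\ge1$ and every $h\in L_s^2(\mu^q)$,
\[
\sum_{d\text{ pairing}}\gamma(d)w(d)\ge\frac{6\|h\|^4}{(q!)^2}\,.
\]
\end{lemma}

\begin{proof}
Let $b_p$ be the sum of $w(d)$ over all pairings with $p_2(d)=p$. These integrals converge absolutely for every $h\in L_s^2(\mu^q)$. Restricting \eqref{eq:kp} to disjoint $A_1,A_2$ shows, as in \eqref{eq:kid}, that $b_p$ is a squared norm. So $b_p\ge0$, and $b_0=\|h\|^4/(q!)^2$. By \eqref{eq:psum} and symmetry, $3\sum_ppb_p=4q\sum_pb_p$. Therefore
\[
\sum_{d\text{ pairing}}\gamma(d)w(d)=2\sum_{p=0}^{2q}b_p-3b_q=\frac3q\sum_{p\ne q}(2q-p)b_p\ge6b_0\,.\qedhere
\]
\end{proof}

From now on $q\ge2$, and we abbreviate
\[
\Sigma(h)=\sum_{j=1}^{q-1}\frac{s_j(h)^2}{j!\,((q-j)!)^2}\,.
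\]

\begin{lemma}\label{lem:master}
One has
\[
M(F)\ge3\Sigma(h)-\frac{\|h^2\|^2}{2\,q!}+\frac12\sum_{d\colon t(d)>0}\gamma(d)w(d)+\frac3{2\,q!}\|k_q-4h\|^2\,.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:diagram}, \eqref{eq:kid} and symmetry, $\sum_d\gamma(d)w(d)=2\EE[F^4]-3\|k_q\|^2/q!$. Since $\EE[F^2]=\|h\|^2/q!$, the second identity in \eqref{eq:kid} gives
\begin{equation}\label{eq:Mid}
M(F)=\frac12\sum_d\gamma(d)w(d)-3\,\EE[F^2]^2+\frac3{2\,q!}\|k_q-4h\|^2\,.
\end{equation}
Consider the diagrams with $t(d)=0$ and $u(d)=j$, where $0\le j\le q-1$. Fixing the variables $z=x_{1234}\in\cZ^j$ identifies them with the pairings $d'$ of order $q-j$ for the function $h_z$. As $p_i(d)=j+p_i(d')$, we have $p_i(d)=q$ exactly when $p_i(d')=q-j$. By Lemma \ref{lem:gauss}, these diagrams contribute at least
\[
\frac1{j!}\int\frac{6\|h_z\|^4}{((q-j)!)^2}\,\mu^j(\dint z)=\frac{6\,s_j(h)^2}{j!\,((q-j)!)^2}
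\]
to $\sum_d\gamma(d)w(d)$. For $j=0$ this equals $6\,\EE[F^2]^2$, which compensates the second term in \eqref{eq:Mid}. Finally, the only diagram with $u(d)=q$ has $\gamma(d)=-1$ and $w(d)=\|h^2\|^2/q!$.
\end{proof}

\subsection{Proof of the implication (ii) $\Longrightarrow$ (iii)}
We treat the three side conditions in turn. In the first two lemmas, $F$, $f$ and $h$ are as above.

\begin{lemma}\label{lem:a}
One has $M(F)\ge c\,\cJ_1(F)-C\sqrt{\cJ_2(F)\,\EE[F^4]}$.
\end{lemma}

\begin{proof}
If $t(d)>0$, then $t(d)\ge2$, because $t(d)$ is even. Any two three-element subsets of $[4]$, equal or not, share two elements $a,b$. Hence $j_{ab}\ge2$ for some $a\ne b$, and \eqref{eq:wbound} and \eqref{eq:J} give $|w(d)|\le C\sqrt{\cJ_2(F)\EE[F^4]}$. By \eqref{eq:J}, the same bound holds for $s_j(h)^2$ with $2\le j\le q$, and in particular for $\|h^2\|^2$. The claim now follows from Lemma \ref{lem:master} and \eqref{eq:J}.
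\end{proof}

\begin{lemma}\label{lem:b}
Suppose that $q=2$ or $f\ge0$. Then
\begin{equation}\label{eq:psi}
M(F)\ge\frac3{10}\Sigma(h)+\frac1{q!}\int\psi(h)\,\dint\mu^q\,,
\end{equation}
where
\[
\psi(x)=\begin{cases}
\frac13x^4-4x^3&\text{if }x<0,\\
(\sqrt3+1)\,x^3\,(6-2\sqrt3-x)&\text{if }0\le x\le6,\\
(\sqrt3-1)\,x^3\,(x-6-2\sqrt3)&\text{if }x>6.
\end{cases}
\]
In particular, for every $\delta\in(0,1]$,
\begin{equation}\label{eq:Jb}
\cJ_1(F)\le C_{q,\delta}\big(|M(F)|+\mu^q(h\in W_\delta)\big)\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:theta0}
M(F)\ge\frac32\Sigma(h)-\frac{s_q(h)^2}{2\,q!}\,.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the diagrams with $t(d)>0$.} Put $k=k_q-h^2$, which is the part of $k_q$ in \eqref{eq:kp} with $|A_1|<q$. For $1\le r\le q/2$, let $d^{(r)}$ be the diagram with $d_{34}=d_{123}=d_{124}=r$ and $d_{1234}=q-2r$. It has $p_2=q$ and $p_3=p_4=q+r$, so $\gamma(d^{(r)})=1$. Since $k_q$ contains $q!/(r!\,r!\,(q-2r)!)$ terms with $|A_1|=q-r$, we have $\sum_rw(d^{(r)})=\langle h^2,k\rangle/q!$. Each $d^{(r)}$ has six distinct relabellings, one for each choice of the two-element set that replaces $\{3,4\}$.

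If $q=2$, there are no other diagrams with $t(d)>0$. Indeed, $\sum_B|B|d_B=8$ forces $t(d)=2$, $u(d)=0$ and a single two-element set, which then determines $d$. If $f\ge0$, the other diagrams with $t(d)>0$ contribute non-negative terms. Indeed, they have $u(d)<q$, so by \eqref{eq:psum} not all $p_i(d)$ equal $q$, and $\gamma(d)\ge0$. In both cases, Lemma \ref{lem:master} gives
\[
M(F)\ge3\Sigma(h)+\frac1{q!}\int\Big(3h^2k-\frac12h^4+\frac32(k+h^2-4h)^2\Big)\,\dint\mu^q\,.
\]

\emph{Step 2: linearizing the square.} Let $\theta\colon\RR\to[-1,1]$ be measurable and put $\tau=1+\theta$. We use $X^2\ge2\theta(h)h^2X-\theta(h)^2h^4$ with $X=k+h^2-4h$ and obtain
\begin{equation}\label{eq:theta}
M(F)\ge E_\theta+\frac1{q!}\int\psi_\theta(h)\,\dint\mu^q,\qquad E_\theta=3\Sigma(h)+\frac3{q!}\int\tau(h)h^2k\,\dint\mu^q,
\end{equation}
where $\psi_\theta(x)=\big(3\theta(x)-\frac32\theta(x)^2-\frac12\big)x^4-12\theta(x)x^3$. All integrals converge, since $h\in L^2\cap L^4$ and $k\in L^2$.

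The choice $\theta=0$ gives $\psi_\theta(x)=-x^4/2$. The choice
\[
\theta_*(x)=\tfrac13\ \text{ for }x<0,\qquad\theta_*(x)=-\tfrac1{\sqrt3}\ \text{ for }0\le x\le6,\qquad\theta_*(x)=\tfrac1{\sqrt3}\ \text{ for }x>6
\]
gives $\psi_{\theta_*}=\psi$. Thus \eqref{eq:psi} and \eqref{eq:theta0} follow once we know that $E_{\theta_*}\ge\frac3{10}\Sigma(h)$ and $E_0\ge\frac32\Sigma(h)$. If $f\ge0$, this is clear, because $k\ge0$ and $\tau\ge0$.

\emph{Step 3: signed kernels of order two.} Here $\Sigma(h)=\int h(x,y)^2h(x,z)^2\,\dint\mu^3$ and $k(x,y)=2\int h(x,z)h(y,z)\,\mu(\dint z)$. Write $a_1=h(y,z)$, $a_2=h(x,z)$, $a_3=h(x,y)$, and $v_1=a_2a_3$, $v_2=a_1a_3$, $v_3=a_1a_2$. Symmetrizing in $(x,y,z)$ gives $3\Sigma(h)=\int|v|^2\,\dint\mu^3$ and $E_\theta=\int P\,\dint\mu^3$, where $|v|^2=v_1^2+v_2^2+v_3^2$ and
\[
P=|v|^2+\tau(a_1)v_2v_3+\tau(a_2)v_1v_3+\tau(a_3)v_1v_2\,.
\]
For $\theta=0$ we have $P=\frac12|v|^2+\frac12(v_1+v_2+v_3)^2\ge\frac12|v|^2$, as required.

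For $\theta=\theta_*$ we must show that $P\ge|v|^2/10$. Note that $\frac25\le\tau\le\frac85$, and that $\tau=\frac43$ on $(-\infty,0)$. If the $a_i$ are all negative or all non-negative, then all $v_i\ge0$ and $P\ge|v|^2$. Otherwise we may assume that $a_1<0\le a_2,a_3$ or that $a_2,a_3<0\le a_1$. In both cases $v_1\ge0$ and $v_2,v_3\le0$. Put $S=|v_2|+|v_3|$. Since $\tau\le2$,
\[
v_2^2+v_3^2+\tau(a_1)v_2v_3\ge\frac{2+\tau(a_1)}4\,S^2\,.
\]
In the two cases, respectively, we therefore have
\[
P\ge v_1^2-\tfrac85v_1S+\tfrac56S^2\qquad\text{and}\qquad P\ge v_1^2-\tfrac43v_1S+\tfrac35S^2\,.
\]
Both quadratic forms are at least $(v_1^2+S^2)/10\ge|v|^2/10$, because $(\frac85)^2\le4\cdot\frac9{10}\cdot\frac{11}{15}$ and $(\frac43)^2\le4\cdot\frac9{10}\cdot\frac12$.

Finally, $\psi(x)\ge c_\delta x^4$ outside the bounded interval $W_\delta$, with $c_\delta>0$. Hence $\psi(x)\ge c_\delta x^4-C_\delta\one(x\in W_\delta)$ for all $x$, and \eqref{eq:Jb} follows from \eqref{eq:psi} and \eqref{eq:J}.
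\end{proof}

The next lemma is the key to condition (c). It does not use (ii).

\begin{lemma}\label{lem:lindeberg}
Let $F_n=I_q(f_n)$ satisfy $\EE[F_n^2]\to2\nu$, $\sup_n\EE[F_n^4]<\infty$ and condition {\rm(c)}. Then
\[
\lim_{n\to\infty}\int_{\cZ^j}\|f_n(z,\cdot)\|^{10/3}\,\mu_n^j(\dint z)=0\qquad\text{for }j=1,\ldots,q\,.
\]
\end{lemma}

\begin{proof}
We suppress the index $n$, and all limits refer to $n\to\infty$. By \eqref{eq:Zheng}, the numbers $s_i(f)$ are bounded, and we may assume that $s_0(f)$ is bounded away from zero.

\emph{Step 1: adding random points.} Let $(X_{a,1},\ldots,X_{a,q})$, $a\in\NN$, be independent random vectors with density $f^2/\|f\|^2$ with respect to $\mu^q$, independent of $\eta$. For a finite set $T\subset\NN\times[q]$, put
\[
F_T=F\Big(\eta+\sum_{(a,b)\in T}\delta_{X_{a,b}}\Big)\,.
\]
We claim that, for every fixed $T$,
\begin{equation}\label{eq:2K}
\limsup\EE|F_T|\le2K\,.
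\end{equation}
The point is that the right-hand side does not depend on $T$.

For $V\subset T$, let $\rho_V$ be the density of $(X_{a,b})_{(a,b)\in V}$. It is a tensor product of functions of the form $z\mapsto\|f_z\|^2/\|f\|^2$ on $\cZ^i$, whose $L^2$-norms are $s_i(f)/s_0(f)$. Hence $\rho_V$ is bounded in $L^1$ and in $L^2$, and so in $L^{4/3}$, uniformly in $n$. By the multivariate Mecke formula \cite[Theorem 4.4]{LP}, $\EE\varphi(F_T)=\EE[\varphi(F)R_T]$ for all measurable $\varphi\ge0$, where $R_T$ is the sum of $\rho_T$ over all $|T|$-tuples of distinct points of $\eta$. The chaos expansion of this Poisson $U$-statistic \cite[Section 12.3]{LP} is
\[
R_T=1+\sum_{\emptyset\ne V\subset T}I_{|V|}(\rho_V)\,.
\]
Thus $\EE[R_T^2]$ is bounded in $n$. By orthogonality and H\"older's inequality,
\[
|\EE F_T|=q!\,\Big|\sum_{V\subset T,\,|V|=q}\langle f,\rho_V\rangle\Big|\le q!\,\|f\|_{L^4}\sum_{V\subset T,\,|V|=q}\|\rho_V\|_{L^{4/3}}\longrightarrow0\,.
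\]
Writing $y^-=\max(-y,0)$, we also have
\[
\EE(F_T+K)^-\le\EE[R_T^2]^{1/2}\,\EE[F^4]^{1/4}\,\PP(F<-K)^{1/4}\longrightarrow0\,.
\]
Since $|y|\le y+2K+2(y+K)^-$, we obtain \eqref{eq:2K}.

\emph{Step 2: the added points have no effect.} Fix a non-empty set $L\subset[q]$. For finite $A\subset\NN$, define
\[
\Psi(A)=F_{A\times L},\qquad g(A)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\Psi(A')\,.
\]
Now $F_T$ is the sum, over all $V\subset T$, of $D^{|V|}F$ evaluated at the points indexed by $V$. Hence $g(A)$ is the sum of those terms for which $V\subset A\times L$ meets $\{a\}\times L$ for every $a\in A$. The added points have a joint density, so \eqref{eq:D} shows that $g(A)=0$ almost surely if $|A|>q$.

The number $\EE|g(A)|$ depends on $A$ only through $r=|A|$. Let $e_r$ be its upper limit. We prove that $e_r=0$ for all $r\ge1$ by downward induction, knowing this for $r>q$. So assume that $e_{r'}=0$ for all $r'>r$. Fix $N\in\NN$ and put $A_0=[r-1]$ and $A_1=\{r,\ldots,r+N-1\}$. For $A\subset A_1$, let
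\[
\Phi(A)=\sum_{A'\subset A_0}(-1)^{|A_0\setminus A'|}\Psi(A'\cup A)=\sum_{A''\subset A}g(A_0\cup A'')\,.
\]
The first expression and \eqref{eq:2K} give $\limsup\EE|\Phi(A)|\le2^rK$. By the second expression and the induction hypothesis, $\Phi(A)$ differs from $g(A_0)+\sum_{a\in A}g(A_0\cup\{a\})$ by a term tending to zero in $L^1(\PP)$. Considering $\Phi(A)-\Phi(A_1\setminus A)$, we find that
\[
\limsup\EE\Big|\sum_{a\in A_1}\sigma_a\,g(A_0\cup\{a\})\Big|\le2^{r+1}K
\]
for every choice of signs $\sigma_a\in\{-1,1\}$. By Khintchine's inequality, the average of $|\sum_a\sigma_ay_a|$ over all signs is at least $(\sum_ay_a^2/3)^{1/2}\ge(3N)^{-1/2}\sum_a|y_a|$. Therefore $\sqrt{N/3}\;e_r\le2^{r+1}K$. Since $N$ is arbitrary, $e_r=0$.

\emph{Step 3: conclusion.} The case $r=1$ says that $\EE|F_{\{1\}\times L}-F|\to0$ for all $L\subset[q]$. The alternating sum of these differences over $L\subset[j]$ is $D^jF$ evaluated at $(X_{1,1},\ldots,X_{1,j})$. Put $G_z=D_z^jF$. Since $\EE[G_z^2]$ is a constant multiple of $\|f_z\|^2$, we obtain
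\[
\int\EE[G_z^2]\;\EE|G_z|\,\mu^j(\dint z)\longrightarrow0\,.
\]
By H\"older's inequality, $\EE[G_z^2]\le(\EE|G_z|)^{2/3}\,\EE[G_z^4]^{1/3}$. A second application of H\"older's inequality gives
\[
\int\EE[G_z^2]^{5/3}\,\mu^j(\dint z)\le\Big(\int\EE[G_z^2]\;\EE|G_z|\,\mu^j(\dint z)\Big)^{2/3}\cJ_j(F)^{1/3}\longrightarrow0\,,
\]
because $\cJ_j(F)$ is bounded by \eqref{eq:J}. This is the assertion.
\end{proof}

\begin{lemma}\label{lem:c}
Under the assumptions of Lemma \ref{lem:lindeberg}, $M(F_n)\to0$ implies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
We split the fourth moment in the manner of the Brezis--Lieb lemma \cite{BL}, again suppressing $n$. By Lemma \ref{lem:lindeberg}, we can choose $\e=\e_n\to0$ so slowly that $\e^{-4/3}\int\|f_z\|^{10/3}\mu^j(\dint z)\to0$ for all $j\in[q]$. Define the symmetric kernels
\[
f'(x)=f(x)\,\one\big(\|f_{x_L}\|\le\e\text{ for all non-empty }L\subset[q]\big),\qquad f''=f-f'\,,
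\]
and let $F'=I_q(f')$ and $F''=I_q(f'')$. As $|f'|,|f''|\le|f|$, both integrals are bounded in $L^4(\PP)$ by \eqref{eq:J}. We have
\[
\|f''\|^2\le\sum_{j=1}^q\binom qj\int\|f_z\|^2\,\one(\|f_z\|>\e)\,\mu^j(\dint z)\longrightarrow0\,.
\]
For $z\in\cZ^j$ with $j\ge1$, either $f'_z=0$ or $\|f'_z\|\le\|f_z\|\le\e$. Consequently,
\[
s_j(f')\le\e\|f\|\to0\quad(1\le j\le q),\qquad s_j(f',f'')\le\max(\e,\|f\|)\,\|f''\|\to0\quad(0\le j\le q)\,.
\]
Apply Lemma \ref{lem:diagram} with $f_1=f'$, $f_2=f''$ and $f_3,f_4\in\{f',f''\}$. By \eqref{eq:wbound}, all mixed fourth moments of $F'$ and $F''$ tend to zero. Moreover, $F''\to0$ in $L^2(\PP)$, and hence in $L^3(\PP)$. It follows that
\[
M(F)=M(F')+\EE[(F'')^4]+o(1)\,.
\]
Since $\cJ_2(F')\to0$, Lemma \ref{lem:a} gives $\liminf M(F')\ge0$. So $M(F)\to0$ forces $\EE[(F'')^4]\to0$, and then $s_j(f'')\to0$ by \eqref{eq:Zheng}. The triangle inequality for $s_j(\cdot)^{1/2}$ yields \eqref{eq:goal}.
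\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, {\rm(ii)} $\Longrightarrow$ {\rm(iii)}]
Under (ii) we have $M(F_n)\to0$. The fourth moments are bounded, because $|\EE[F_n^3]|\le\EE[F_n^4]^{3/4}$. In view of \eqref{eq:J}, we obtain \eqref{eq:goal} from Lemma \ref{lem:a} under (a), from \eqref{eq:Jb} under (b), and from Lemma \ref{lem:c} under (c). By \eqref{eq:contr}, $\|f_n\star_r^\ell f_n\|\to0$ whenever $\ell<r$.

A diagram with three or four factors which is not a pairing has $j_{ab}\ge1$ for some $a\ne b$. Hence \eqref{eq:goal} and Lemma \ref{lem:diagram} imply that
\begin{equation}\label{eq:transfer}
M(F_n)-M(I_q^G(f_n))\longrightarrow0\,,
\end{equation}
a fact also contained in \cite[Proposition 1.10]{MZ}. Thus $M(I_q^G(f_n))\to0$. A Gaussian multiple integral has a non-negative fourth cumulant \cite{NuP}, and for odd $q$ its third moment vanishes. So odd $q$ would give $M(I_q^G(f_n))\ge24\,q!\|f_n\|^2\to48\nu$, a contradiction. Therefore $q$ is even, and Theorem \ref{thm:NP} yields \eqref{eq:gausscontr}.
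\end{proof}

\subsection{The remaining proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}, {\rm(iii)} $\Longrightarrow$ {\rm(i)} $\Longrightarrow$ {\rm(ii)}]
Assertion (iii) contains \eqref{eq:goal}. So $\cJ_1(F_n)\to0$ and the fourth moments are bounded, by \eqref{eq:J}. From \eqref{eq:transfer} and Theorem \ref{thm:NP} we get $M(F_n)\to0$. Theorem \ref{thm:DP}, applied to $(2\nu/\EE[F_n^2])^{1/2}F_n$, shows that $F_n$ converges in distribution to $Y$. Since the fourth moments are bounded, $\EE[F_n^3]\to\EE[Y^3]$. Together with $M(F_n)\to0=M(Y)$, this gives $\EE[F_n^4]\to\EE[Y^4]$, so the variables $F_n^4$ are uniformly integrable. This proves (i). In turn, (i) implies convergence of the third and fourth moments, and hence (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quant}]
Insert the bounds for $\cJ_1(F)$ from Lemma \ref{lem:a} and \eqref{eq:Jb} into Theorem \ref{thm:DP}.
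\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We use products over small disjoint cells, as in the rainbow construction of \cite{MZ}. Put
\[
\lambda=\frac{48\nu}{x^3(12-x)},\qquad\beta=2\nu-\lambda x^2=2\nu\Big(1-\frac{24}{x(12-x)}\Big)\,.
\]
The condition $x\in W$ is equivalent to $x(12-x)\ge24$, so $\lambda>0$ and $\beta\ge0$. Let $\mu$ be Lebesgue measure on $\RR$. Choose pairwise disjoint sets $A_{il},B_{il}$, $i\in[n]$, $l\in[q]$, with $\mu(A_{il})=(\lambda/n)^{1/q}$ and $\mu(B_{il})=1$. With $\e_n=\sqrt{\beta/n}$, let
\[
F_n=x\sum_{i=1}^n\prod_{l=1}^q\hat\eta(A_{il})+\e_n\sum_{i=1}^n\prod_{l=1}^q\hat\eta(B_{il})\,.
\]
Then $F_n=I_q(f_n)$, where $q!f_n$ takes values in $\{0,\e_n,x\}$, and $\EE[F_n^2]=\lambda x^2+\beta=2\nu$.

For $m\ge2$ we have $\EE[\hat\eta(A)^m]=\mu(A)(1+o(1))$ as $\mu(A)\to0$. Hence the $m$th moment and the $m$th cumulant of $\prod_l\hat\eta(A_{il})$ are both $(\lambda/n)(1+o(1))$. By independence, the $m$th cumulant of $F_n$ tends to $\lambda x^m$ for every $m\ge3$. In particular, every moment of $F_n$ is bounded, and
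\[
M(F_n)\longrightarrow\lambda x^4-12\lambda x^3+48\nu=0\,.
\]
If $F_n$ converged in distribution to $Y$, we would have $\lambda x^m=2^{m-1}(m-1)!\,\nu$ for all $m\ge3$, which is false for large $m$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACP} E.~Azmoodeh, S.~Campese and G.~Poly, Fourth moment theorems for Markov diffusion generators, \emph{J. Funct. Anal.} \textbf{266} (2014), 2341--2359.

\bibitem{BL} H.~Brezis and E.~Lieb, A relation between pointwise convergence of functions and convergence of functionals, \emph{Proc. Amer. Math. Soc.} \textbf{88} (1983), 486--490.

\bibitem{DP} C.~D\"obler and G.~Peccati, The fourth moment theorem on the Poisson space, \emph{Ann. Probab.} \textbf{46} (2018), 1878--1916.

\bibitem{DPgamma} C.~D\"obler and G.~Peccati, The Gamma Stein equation and noncentral de Jong theorems, \emph{Bernoulli} \textbf{24} (2018), 3384--3421.

\bibitem{DM} E.~B.~Dynkin and A.~Mandelbaum, Symmetric statistics, Poisson point processes, and multiple Wiener integrals, \emph{Ann. Statist.} \textbf{11} (1983), 739--745.

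\bibitem{FT} T.~Fissler and C.~Th\"ale, A four moments theorem for Gamma limits on a Poisson chaos, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{13} (2016), 163--192. Numbering as in arXiv:1502.01568.

\bibitem{FTerr} T.~Fissler and C.~Th\"ale, Erratum to: ``A four moments theorem for Gamma limits on a Poisson chaos'', \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{14} (2017), 245--247.

\bibitem{LRP} R.~Lachi\`eze-Rey and G.~Peccati, Fine Gaussian fluctuations on the Poisson space, I: contractions, cumulants and geometric random graphs, \emph{Electron. J. Probab.} \textbf{18} (2013), no.~32.

\bibitem{LP} G.~Last and M.~Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2018.

\bibitem{MZ} D.~Milesis and G.~Zheng, Gamma approximation and Poisson--Gaussian invariance principle on Poisson chaos, arXiv:2609.02136 (2026).

\bibitem{NP} I.~Nourdin and G.~Peccati, Noncentral convergence of multiple integrals, \emph{Ann. Probab.} \textbf{37} (2009), 1412--1426.

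\bibitem{NPPS} I.~Nourdin, G.~Peccati, G.~Poly and R.~Simone, Classical and free fourth moment theorems: universality and thresholds, \emph{J. Theoret. Probab.} \textbf{29} (2016), 653--680.

\bibitem{NPR} I.~Nourdin, G.~Peccati and G.~Reinert, Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos, \emph{Ann. Probab.} \textbf{38} (2010), 1947--1985.

\bibitem{NuP} D.~Nualart and G.~Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} \textbf{33} (2005), 177--193.

\bibitem{PT} G.~Peccati and M.~S.~Taqqu, \emph{Wiener Chaos: Moments, Cumulants and Diagrams}, Springer, 2011.

\bibitem{PTh} G.~Peccati and C.~Th\"ale, Gamma limits and $U$-statistics on the Poisson space, \emph{ALEA Lat. Am. J. Probab. Math. Stat.} \textbf{10} (2013), 525--560.

\bibitem{Z} G.~Zheng, A Kolmogorov fourth-moment bound on Poisson chaos via a martingale core, arXiv:2607.28742 (2026).

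\end{thebibliography}

\end{document}
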